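# Sharp stability conditions for stochastic non-autonomous delay differential equations in neutral form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar nonlinear Itô equation with discrete and distributed delays and time varying coefficients of arbitrary signs is studied. A condition of Shaikhet guarantees its stability if $r<1$ and $r+q+\kappa<2$. Here $r$ and $q$ bound two integrals of the kernel in the neutral form of the equation, and $\kappa$ bounds the relative noise intensity. We find how far this condition can be improved when the number and the lengths of the delays are unrestricted. Without noise, all such equations are stable if $\inf_{p>1}C_pr^{1-1/p}q^{1/p}<1$, and some are unstable if this infimum exceeds 1, where $C_p$ is the norm of $\xi\mapsto\xi-\mathbf E\xi$ in $L^p$. With noise, the worst-case thresholds in $\kappa$ for mean square stability and for stability in probability coincide. The common threshold is zero if $rq\ge1$, equals $2(1-rq)/(1+q)$ if $rq<1$ and $q\le r$, and is found within a factor 1.12 in the remaining case.

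## 1. Introduction

Many sufficient stability conditions are known for non-autonomous delay equations, but few are known to be unimprovable (see the survey [3]). The classical sharp results, such as the $3/2$ theorem and its versions for several delays [9, 16], concern deterministic equations with nonnegative coefficients. Coefficients of arbitrary signs are often treated by passing to an equation of neutral type and then using either a quadratic Lyapunov functional [11, 12] or a contraction in the supremum norm [4, 17]. This paper determines how much can be deduced from the quantities that these methods use.

Consider the equation of [12],

$$
dx(t)+\Big(\sum_{k=0}^na_k(t)x(t-h_k)+\sum_{k=1}^n\int_{t-h_k}^tb_k(s)x(s)\,ds+g(t,x_t)\Big)dt+\sigma(t)x(t-\tau)\,dw(t)=0,\tag{1.1}
$$

with $x=\phi$ on $[-h,0]$. The functions $a_k,b_k,\sigma$ are bounded and Borel, and $w$ is a standard Wiener process. The delays are $h_0=0$, $h_k>0$, $\tau\ge0$, and $h$ is the largest of them. For some $\alpha>1$ and some finite measure $dG$,

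$$|g(t,\varphi)|\le\int_{-h}^0|\varphi(s)|^\alpha\,dG(s).$$

The initial function is continuous and $\mathfrak F_0$-measurable, with $\|\phi\|^2=\sup_s\mathbf E\phi^2(s)<\infty$. Solutions are considered up to their explosion time.

The zero solution is *stable in probability* if, given $\varepsilon_1,\varepsilon_2>0$, one can find $\delta>0$ such that $\sup|\phi|\le\delta$ a.s. implies $\mathbf P\{\sup_t|x(t)|>\varepsilon_1\}<\varepsilon_2$. It is *exponentially mean square stable* if $\mathbf Ex^2(t)\le c\|\phi\|^2e^{-\gamma t}$ for some $c,\gamma>0$.

Put $R_k(t,s)=a_k(s+h_k)+(s-t+h_k)b_k(s)$ for $0\le t-s\le h_k$, and $R_k(t,s)=0$ otherwise. Put also

$$
S(t)=\sum_{k=0}^na_k(t+h_k)+\sum_{k=1}^nh_kb_k(t),\qquad v(t)=\sum_{k=1}^n\int R_k(t,s)x(s)\,ds .
$$

Differentiating $v$, one obtains the neutral form of (1.1):

$$
x=z+v,\qquad dz(t)=-\big(S(t)x(t)+g(t,x_t)\big)dt-\sigma(t)x(t-\tau)\,dw(t).\tag{1.2}
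$$

With $\overline R=\sum_k|R_k|$, define

$$
R(t)=\int\overline R(t,s)\,ds,\qquad Q(t)=\frac1{S(t)}\int S(\theta)\overline R(\theta,t)\,d\theta .
$$

When all delays of the linear drift are moved to the neutral part, the multi-condition of [12] becomes

$$
\inf_{t\ge0}S(t)>0,\qquad\sup_{t\ge0}R(t)<1,\qquad\sup_{t\ge0}\Big(R(t)+Q(t)+\frac{\sigma^2(t+\tau)}{S(t)}\Big)<2\tag{1.3}
$$

(see (2.4) and (4.4) there). We ask which bounds on the three summands in (1.3) force stability.

**Definition 1.1.** For $r,q>0$ and $\kappa\ge0$, let $\mathcal E(r,q,\kappa)$ be the class of all equations (1.1), with any $n$, $h_k$, $\tau$, such that $\inf_{t\ge0}S(t)>0$ and

$$R(t)\le r,\qquad Q(t)\le q,\qquad\sigma^2(t+\tau)\le\kappa S(t),\qquad t\ge0 .$$

The class is called:

- *stable* if, for each of its equations, the zero solution is stable in probability and the linear part ($g\equiv0$) is exponentially mean square stable;
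- *unstable* if it contains a linear equation with step coefficients of some period $P$ such that $\lim_{l\to\infty}l^{-1}\ln|x(lP)|>0$ a.s. for every deterministic $\phi$ with $\phi(0)\ne0$.

An equation of the latter kind is stable neither in probability nor in mean square. Condition (1.3) covers the classes with $r<1$ and $r+q+\kappa<2$.

The answer involves the constants

$$
C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p},\quad1<p<\infty,
$$

and $C_1=C_\infty=2$. By a theorem of Franchetti [7] (see also [10] and [14, Section 1]), every real random variable $\xi\in L^p$ satisfies

$$
\|\xi-\mathbf E\xi\|_p\le C_p\|\xi\|_p,\qquad1\le p\le\infty,\tag{1.4}
$$

and $C_p$ is the best constant already for variables with two values. Moreover, $1\le C_p\le2$, $C_2=1$ and $C_{p/(p-1)}=C_p$. Put

$$\rho(r,q)=\inf_{1<p<\infty}C_p\,r^{1-1/p}q^{1/p}.$$

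**Theorem 1.1.** *The class $\mathcal E(r,q,0)$ is stable if $\rho(r,q)<1$ and unstable if $\rho(r,q)>1$.*

**Theorem 1.2.** *For all $r,q>0$ there is $\kappa_*\ge0$ such that $\mathcal E(r,q,\kappa)$ is stable for $0\le\kappa<\kappa_*$ and unstable for $\kappa>\kappa_*$. Moreover:*

*(i) if $rq\ge1$, then $\kappa_*=0$;*

*(ii) if $rq<1$ and $q\le r$, then $\kappa_*=2(1-rq)/(1+q)$;*

*(iii) if $rq<1$ and $r<q$, then*

$$\max\Big\{2(1-\sqrt{rq}),\ \frac{(9+3r)(1-rq)}{5+7r}\Big\}\le\kappa_*\le\frac{2(1-rq)}{1+r}.$$

The bounds in (iii) differ by a factor less than 1.12, since $1.12(1+r)(9+3r)-2(5+7r)=3.36r^2-0.56r+0.08>0$. We do not find the exact value in (iii), and we do not treat the boundary cases $\rho=1$ and $\kappa=\kappa_*>0$. The theorems concern separate bounds on the three summands, so the pointwise condition (1.3) can still be useful when their maxima occur at different times.

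The constructions of unstable equations are the main part of the paper. For time varying perturbations bounded in one operator norm, the necessity of small gain conditions is classical [5, 13]. Here the perturbation $x\mapsto v$ is bounded in $L^\infty$ and in $L^1$ simultaneously, and it must come from the coefficients of (1.1). Our way of combining different exponents $p$ is akin to catalytic majorization [2]. Other borrowed ideas are credited where they are used.

## 2. Exponential stability of the linear equation

In this section the fundamental solution $X(t,s)$ of (1.1) with $g\equiv0$, $\sigma\equiv0$ is estimated. Thus $X(s,s)=1$ and $X(t,s)=0$ for $t<s$.

**Lemma 2.1.** *For each $1<p<\infty$ there is $\lambda>0$ such that*

$$|x|^p\le C_p^p|x-z|^p+\lambda x|z|^{p-1}\operatorname{sgn}z,\qquad x,z\in\mathbf R .$$

*Proof.* Put $f(x)=|x|^p-C_p^p|x-1|^p$. For $a<0<b$, let $\eta$ take the values $a,b$ and have mean zero. Inequality (1.4) for $\xi=\eta-1$ gives $bf(a)-af(b)\le0$, that is, $f(b)/b\le f(a)/a$. Hence $\lambda=\sup_{b>0}f(b)/b$ is finite, $\lambda\ge f(1)=1$, and $f(x)\le\lambda x$ for all $x$. For $z\ne0$, replace $x$ by $x/z$ and multiply by $|z|^p$. For $z=0$, use $C_p\ge1$. ∎

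The use of two-point distributions follows Móri [10]. Pointwise inequalities of this type also give the sharp bounds for the Hardy operator minus the identity [15], to which the map $v\mapsto x$ is related by an exponential change of variable.

**Theorem 2.1.** *If $\rho(r,q)<1$, then for each equation of $\mathcal E(r,q,\kappa)$ there are $c,\nu>0$ such that*

$$|X(t,s)|\le ce^{-\nu(t-s)},\qquad t\ge s\ge0.\tag{2.1}$$

*Proof.* Choose $p$ such that $Bq<1$, where $B=C_p^pr^{p-1}$. Let $x(t)=X(t,s)$, and define $\varepsilon>0$ by $\varepsilon(1+h)=(1-Bq)\inf S$. Consider $V=V_1+V_2+V_3$, where

$$
V_1=\frac\lambda p|z(t)|^p,\qquad V_2=B\int_{t-h}^t|x(\theta)|^p\int_t^{\theta+h}S(t')\overline R(t',\theta)\,dt'\,d\theta,\qquad V_3=\varepsilon\int_{t-h}^t(\theta-t+h)|x(\theta)|^p\,d\theta .
$$

By Hölder's inequality, $|v(t)|^p\le r^{p-1}W(t)$ with $W(t)=\int\overline R(t,\theta)|x(\theta)|^pd\theta$. So (1.2) and Lemma 2.1 give, almost everywhere,

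$$\dot V_1\le S\,(BW-|x|^p),\qquad\dot V_2=BS\,(Q|x|^p-W).$$

Therefore $\dot V\le-\varepsilon Y$, where $Y=|x(t)|^p+\int_{t-h}^t|x|^p$.

Since the coefficients are bounded, $V\le cY$. As $V(s)=\lambda/p$, it follows that $V(t)$ decays exponentially in $t-s$, uniformly in $s$. The same is then true of $|z(t)|^p$, of $\int_t^\infty|x|^p\le V(t)/\varepsilon$, and hence of $v(t)$. This proves (2.1). ∎

For autonomous equations, the tolerated noise level is governed by a square integral of the fundamental solution [1]. We describe the worst value of such an integral by a reduced problem.

**Definition 2.1.** An *$(r,q)$-model* is a bounded Borel kernel $K(u,s)$ on a finite triangle $0\le s<u\le U$ such that

$$\int|K(u,s)|\,ds\le r\ \text{ for all }u,\qquad\int|K(u,s)|\,du\le q\ \text{ for all }s.\tag{2.2}$$

Its *response* is the unique solution of the Volterra system

$$x=z+v,\qquad v(u)=\int_0^uK(u,s)x(s)\,ds,\qquad z(u)=1-\int_0^ux(s)\,ds.\tag{2.3}$$

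Its *multiplier* is $z(U)$ and its *energy* is $\int_0^Ux^2$. The supremum of the energies of all $(r,q)$-models is denoted by $J_*=J_*(r,q)$.

For an equation of $\mathcal E(r,q,\kappa)$, introduce the new time $u=\int_s^tS$. On each finite interval, $X(\cdot,s)$ becomes the response of the kernel $\sum_kR_k(t,t')/S(t')$, and this kernel satisfies (2.2). Thus

$$\int_s^\infty S(t)X^2(t,s)\,dt\le J_*,\qquad s\ge0.\tag{2.4}$$

**Lemma 2.2.** *Let $rq<1$. Then*

$$
J_*\le\frac1{2(1-\sqrt{rq})};\qquad J_*\le\frac{1+q}{2(1-rq)}\ \text{ if }q<1;\qquad J_*\le\frac{5+7r}{(9+3r)(1-rq)}\ \text{ if }r<1 .
$$

*Proof.* Extend a model by $K=0$ for $u>U$. Then $z\to0$ exponentially and $\int_0^\infty xz=1/2$. By (2.2) and the Cauchy–Schwarz inequality, $\int_0^uv^2\le rq\int_0^ux^2$ for all $u$. Hence

$$\frac{1-z^2(u)}2=\int_0^u(x^2-xv)\ge(1-\sqrt{rq})\int_0^ux^2 .$$

This gives the first bound and shows that $|z|\le1$. Expanding $v^2=(x-z)^2$, we also obtain

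$$(1-rq)\int_0^\infty x^2\le1-\int_0^\infty z^2.\tag{2.5}$$

Let $q<1$ and $I(u)=\int_0^u|z|$. From $\int_0^u|x|\le I(u)+q\int_0^u|x|$ we get $z\ge1-I/(1-q)$. In particular $I(\infty)\ge1-q$, and

$$\int_0^\infty z^2=\int|z|\,dI\ge\int_0^{1-q}\Big(1-\frac I{1-q}\Big)dI=\frac{1-q}2 .$$

Let $r<1$ and $m=r/(1-r)$. Then $|x|\le1/(1-r)$, so $|v|\le m$ and $|z'|\le|z|+m$. Since $z$ passes from 1 to 0,

$$\int_0^\infty z^2\ge\int_0^1\frac{t^2\,dt}{t+m}\ge\frac{\big(\int_0^1t^2dt\big)^2}{\int_0^1t^2(t+m)\,dt}=\frac{4(1-r)}{9+3r}.$$

Substitution in (2.5) gives the other two bounds. ∎

## 3. Stability of the nonlinear stochastic equation

In this section the estimates (2.1) and (2.4) are applied to the full equation.

**Theorem 3.1.** *Let $\rho(r,q)<1$, and let either $\kappa=0$ or $\kappa J_*<1$. Then $\mathcal E(r,q,\kappa)$ is stable.*

*Proof.* Fix an equation of the class. By (2.1) and (2.4), there is $\gamma\in(0,\nu)$ such that

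$$\omega^2:=\kappa e^{2\gamma\tau}\sup_{s\ge0}\int_s^\infty e^{2\gamma(t-s)}S(t)X^2(t,s)\,dt<1 .$$

Let $\sup|\phi|\le\delta<\varepsilon\le1$ a.s., and put $\vartheta=\inf\{t\ge0:|x(t)|\ge\varepsilon\}$ and $\bar x(t)=x(t)1_{t\le\vartheta}$. Constants $c$ below do not depend on $\phi$, $\varepsilon$ or $T$. By variation of constants, $x$ coincides on $[0,\vartheta]$ with

$$y_0(t)-\int_0^tX(t,s)1_{s\le\vartheta}\,g(s,x_s)\,ds-\int_0^tX(t,s)1_{s\le\vartheta}\,\sigma(s)\bar x(s-\tau)\,dw(s).$$

Here $y_0$ solves (1.1) with $g\equiv0$, $\sigma\equiv0$, so that $\mathbf Ey_0^2(t)\le c\|\phi\|^2e^{-2\nu t}$.

We estimate the three terms in the norm $\|f\|_T^2=\mathbf E\int_0^Te^{2\gamma t}Sf^2dt$. The norm of the first is at most $c\|\phi\|$. For $s\le\vartheta$ we have $|g(s,x_s)|\le\varepsilon^{\alpha-1}\int|\bar x(s+\theta)|\,dG(\theta)$. So, by (2.1) and the inequalities of Young and Minkowski, the norm of the second is at most $c\varepsilon^{\alpha-1}(\|\phi\|+\|\bar x\|_T)$. By the Itô isometry, Fubini's theorem and $\sigma^2(t+\tau)\le\kappa S(t)$, the squared norm of the third is at most $c\|\phi\|^2+\omega^2\|\bar x\|_T^2$. Hence

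$$\|\bar x\|_T\le c\|\phi\|+(\omega+c\varepsilon^{\alpha-1})\|\bar x\|_T .$$

For small $\varepsilon$, this gives $\|\bar x\|_T\le c\|\phi\|$ for all $T$.

Apply Itô's formula to $e^{2\gamma t}x^2(t)$, and bound each product of two values of $x$ by the sum of their squares. We obtain

$$\mathbf E\,e^{2\gamma(T\wedge\vartheta)}x^2(T\wedge\vartheta)\le c\|\phi\|^2+c\|\bar x\|_T^2\le c\|\phi\|^2 .$$

Thus $\mathbf P\{\vartheta<\infty\}\le c\delta^2/\varepsilon^2$, which proves stability in probability. If $g\equiv0$, second moments are locally bounded and no smallness is needed. The same argument with $\vartheta=\infty$ then gives $\mathbf Ex^2(T)\le c\|\phi\|^2e^{-2\gamma T}$. ∎

## 4. Instability of the equation without noise

In this section it is first shown that every model can be imitated by an equation (1.1). A model with multiplier 2 is then constructed under the assumption $\rho(r,q)>1$.

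A *block* of length $T$ is a linear deterministic equation (1.1) on $[0,T]$ with step coefficients such that:

- $S=a_0$, $\inf a_0>0$, $R\le r$ and $Q\le q$ on $[0,T]$;
- $R_k(t,s)=0$ unless $0<s\le t<T$.

By (1.2), every solution of a block equals $x(0)X(t,0)$ on $[0,T]$. We call $X(T,0)$ its multiplier and $\int_0^TS(t)X^2(t,0)\,dt$ its energy. Shifted blocks can be placed on disjoint intervals, by defining $a_0$ piecewise and adding the other coefficients. This preserves the bounds on $R$ and $Q$.

**Lemma 4.1.** *The multiplier and the energy of an $(r,q)$-model can be approximated simultaneously, with any accuracy, by those of a block.*

*Proof.* System (2.3) has the form $(I+\mathcal K)x=1$, where $\mathcal K$ is the Volterra operator with kernel $1-K$. Since $I+\mathcal K$ is invertible in $L^2(0,U)$, the multiplier and the energy depend continuously on $K$ in the $L^2$ metric.

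Split $[0,U]$ into intervals $\Delta_1,\dots,\Delta_N$ of equal length $\ell$. On $\Delta_i\times\Delta_j$, replace $K$ by $1-1/N$ times its mean if $j<i$, and by zero otherwise. These kernels converge to $K$ in $L^2$ as $N\to\infty$. So we may fix $N$ and assume that $K=k_{ij}/\ell$ on $\Delta_i\times\Delta_j$, where

$$k_{ij}=0\ \text{ for }j\ge i,\qquad\sum_j|k_{ij}|<r,\qquad\sum_i|k_{ij}|<q .$$

For large $L$, put $T_i=L^i$, $I_i=[T_i,T_i+1)$ and $T=T_N+3$. To each pair $j<i$ assign a delay and two coefficients:

$$h_{ij}=T_i-T_j+1,\qquad a_{ij}(s+h_{ij})=k_{ij}1_{I_j}(s),\qquad b_{ij}(s)=-\frac{k_{ij}}{h_{ij}}1_{I_j}(s).$$

Their contributions to $S$ cancel, and

$$R_{ij}(t,s)=k_{ij}\,\frac{t-s}{h_{ij}}\,1_{I_j}(s),\qquad0\le t-s\le h_{ij}.$$

Thus $|R_{ij}|\le|k_{ij}|$ everywhere. As $L\to\infty$,

$$R_{ij}=O(1/L)\ \text{ for }t<T_{i-1}+2,\qquad R_{ij}=k_{ij}+O(1/L)\ \text{ on }I_i\times I_j,\qquad R_{ij}=0\ \text{ for }t\ge T_i+2.\tag{4.1}$$

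Let $a_0=\ell$ on $\bigcup I_i$ and $a_0=\varepsilon$ elsewhere. By (4.1), at each time $t$ at most one index $i$ contributes more than $O(1/L)$. Therefore

$$R(t)\le\max_i\sum_j|k_{ij}|+O(1/L),\qquad Q(t)\le\max_j\sum_i|k_{ij}|+O(1/L)+\varepsilon Tq/\ell .$$

Suppose for a moment that $\varepsilon=0$. Then $z$ is constant between the intervals $I_i$, and $v$ depends only on the values of $x$ on them. Mapping each $I_i$ affinely onto $\Delta_i$ turns (1.2) into (2.3), with kernel $K+O(1/L)$ by (4.1). It also turns $S\,dt$ into $du$. It remains to choose $L$ large and then $\varepsilon>0$ small, using the continuous dependence of the solution on $a_0$. ∎

A *loop* is a continuous piecewise linear function $z\not\equiv0$ on a compact interval that vanishes at both ends. For a loop, put $x=-z'$ and $v=x-z$.

**Lemma 4.2.** *For $1\le p\le\infty$, the supremum of $\|x\|_p/\|v\|_p$ over all loops is at least $C_p$.*

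*Proof.* Let $\xi$ have two values, and let $f$ be a 1-periodic step function distributed on a period as $\xi-\mathbf E\xi$. For an integer $N$, put $z(u)=-\mathbf E\xi-\int_0^uf(Ns)\,ds$ on $[0,N]$. There $x=f(Nu)$ and $v=f(Nu)+\mathbf E\xi+O(1/N)$. Join both ends to zero by linear pieces of length $\sqrt N$. On these pieces $|v|\le|\mathbf E\xi|(1+N^{-1/2})$. As $N\to\infty$, the ratio $\|x\|_p/\|v\|_p$ tends to $\|\xi-\mathbf E\xi\|_p/\|\xi\|_p$, and this can be made arbitrarily close to $C_p$. ∎

Each loop may serve only some of the exponents $p$. To combine loops we use Pólya's theorem [8, §2.24]: if a real polynomial $F$ is positive on $[0,\infty)$, then $(1+\zeta)^NF(\zeta)$ has positive coefficients for large $N$. Results close to the next lemma can be found in [6].

**Lemma 4.3.** *Let $P_0,\dots,P_m$ be real Laurent polynomials with $\max_iP_i(\zeta)>0$ for all $\zeta>0$. Suppose that one of them has positive lowest coefficient and one has positive highest coefficient. Then there are Laurent polynomials $H_i$ with nonnegative rational coefficients such that $\sum H_iP_i$ is nonzero and has nonnegative coefficients.*

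*Proof.* Discard the zero polynomials. After multiplication by factors $\zeta^a(1+\zeta)^b$, $b\ge0$, we may assume that all $P_i$ are ordinary polynomials of the same degree $D$ with nonzero constant terms. The polynomials $f_i(t)=(1-t)^DP_i(t/(1-t))$ satisfy $\max_if_i>0$ on the closed interval $[0,1]$. Hence $\sum f_i^+f_i>0$ there.

This inequality persists if each $f_i^+$ is replaced by a sufficiently close Bernstein polynomial $\sum_kc_{ik}t^k(1-t)^{M-k}$. The numbers $c_{ik}\ge0$ may be taken rational. Then $F(\zeta)=\sum_{i,k}c_{ik}\zeta^kP_i(\zeta)$ is positive on $[0,\infty)$, and Pólya's theorem applies. ∎

**Theorem 4.1.** *If $\rho(r,q)>1$, then there is an $(r,q)$-model with multiplier 2.*

*Proof.* We prescribe the function $z$ piece by piece, starting from $z(0)=1$. This determines $x=-z'$ and $v=x-z$. The kernel is then chosen so that it produces $v$ from earlier values of $x$.

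*Step 1: payments.* At each stage we keep disjoint Borel sets $A_j$, $j\in\mathbf Z$, of past times not yet used, such that $|x|\ge\beta^j$ on $A_j$. The number $\beta>1$ is chosen in Step 2. Call $s_j=q\int_{A_j}|x|$ the *stock at level $j$*. Any part of the stock may be moved to a lower level.

Let $B$ be a set of later times on which $|v|\le y\le r\beta^j$ for some function $y$, where $0<\int_By\le s_j$. To *pay for $B$*, remove from $A_j$ a subset $A$ with $q\int_A|x|=\int_By$, and put

$$K(u,s)=\frac{v(u)\operatorname{sgn}x(s)}{\int_A|x|},\qquad u\in B,\ s\in A .$$

Then

$$\int_AK(u,s)x(s)\,ds=v(u),\qquad\int_A|K(u,s)|\,ds\le r,\qquad\int_B|K(u,s)|\,du\le q .$$

Outside the sets $B\times A$, put $K=0$. Each time is paid for at most once and is used for a payment at most once. So, if finitely many payments cover all times at which $v\ne0$, then $K$ is an $(r,q)$-model with the prescribed response.

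*Step 2: a finite family of loops.* Since $\rho(r,q)>1$ and $C_p\le2$, we have $C_pr^{1-1/p}q^{1/p}>1$ for all $1\le p\le\infty$. By Lemma 4.2, for each such $p$ there are a loop and a positive step function $y\ge|v|$ on its interval such that $r^{1-1/p}q^{1/p}\|x\|_p>\|y\|_p$. Both sides are continuous in $1/p\in[0,1]$. By compactness, there are loops $z_1,\dots,z_m$ with majorants $y_1,\dots,y_m$, and a rational $\beta>1$, such that

$$\max_i\ r^{1-1/p}q^{1/p}\,\frac{\|x_i\|_p}{\|y_i\|_p}\ge\beta^2,\qquad1\le p\le\infty.\tag{4.2}$$

Put $B_{ij}=\{r\beta^{j-1}<y_i\le r\beta^j\}$ and $A_{ij}=\{\beta^j\le|x_i|<\beta^{j+1}\}$. When $z=0$ and the stock is sufficient, we can append the loop $z_i$. We pay for each $B_{ij}$ at level $j$, and afterwards add $A_{ij}$ to $A_j$. This changes the generating function $\sum s_j\zeta^j$ by the Laurent polynomial

$$P_i(\zeta)=\sum_j\Big(q\int_{A_{ij}}|x_i|-\int_{B_{ij}}y_i\Big)\zeta^j .$$

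Appending $\beta^kz_i$, $k\in\mathbf Z$, changes it by $(\beta\zeta)^kP_i(\zeta)$. Call this operation $(i,k)$. Let operation $(0,k)$ move the amount $\beta^k$ from level $k+1$ to level $k$. Its effect is $(\beta\zeta)^kP_0(\zeta)$, where $P_0=1-\zeta$.

The polynomial $P_0$ is positive on $(0,1)$ and has positive lowest coefficient. For $\zeta=\beta^{p-1}\ge1$,

$$P_i(\zeta)\ge q\beta^{1-p}\|x_i\|_p^p-(\beta/r)^{p-1}\|y_i\|_p^p ,$$

which is positive for some $i$ by (4.2). Finally, (4.2) with $p=\infty$ gives a loop, say $z_1$, with $\|x_1\|_\infty\ge\beta^2\|y_1\|_\infty/r$. This loop adds stock at a level strictly above all the levels at which it is paid for. In particular, $P_1$ has positive highest coefficient.

So Lemma 4.3 applies. Since $\beta$ is rational, after multiplication by a common positive integer we have $H_i=\sum_kn_{ik}(\beta\zeta)^k$ with integers $n_{ik}\ge0$. A *round* consists in performing each operation $(i,k)$ exactly $n_{ik}$ times. It is possible whenever the stock at each level is at least the total amount that its operations remove from that level. A complete round decreases no $s_j$ and increases at least one by a fixed amount. Hence, once this requirement is met, the round can be repeated any number of times.

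*Step 3: the start.* Let $z=e^{-u}$ on $[0,u_0]$, so that $v=0$ there. Put $[0,1]$ into the stock at a level $j_0$ with $\beta^{j_0}\le e^{-1}$. Then let $z$ decrease linearly to zero in unit time. On this piece $|v|\le e^{-u_0}$, so for large $u_0$ it can be paid for with less than half of the stock.

In the round, replace every $k$ by $k-k_0$. This lowers all levels by $k_0$ and multiplies all amounts by $\beta^{-k_0}$. For large $k_0$, the remaining stock, suitably distributed over lower levels, meets the requirement of Step 2.

*Step 4: growth.* Call a level *rich* if arbitrarily large stocks at that level can be reached by finite constructions ending with $z=0$. By Steps 2 and 3, some level $j$ is rich. Moving stock down, we can then provide any amounts at any finite set of levels not exceeding $j$. So we can append any number of copies of $\beta^kz_1$, with $k$ chosen so that the highest level of payment is $j$. This shows that a level above $j$ is rich. Hence there are arbitrarily high rich levels.

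Finally, reach a stock of at least 6 at a level with $r\beta^j\ge3$, and let $z$ grow from 0 to 2 with slope 1. On this piece $|v|\le3$, so it can be paid for. ∎

*Proof of Theorem 1.1.* Stability follows from Theorem 3.1. If $\rho(r,q)>1$, Theorem 4.1 and Lemma 4.1 give a block of some length $T$ with multiplier $\mu>1$. Its periodic repetition belongs to $\mathcal E(r,q,0)$ and satisfies $x(lT)=\mu^l\phi(0)$. ∎

## 5. Instability of the equation with noise

In this section $J_*$ is estimated from below, and the condition $\kappa J_*<1$ is shown to be sharp even for stability in probability.

**Lemma 5.1.** *If $rq<1$, then $J_*\ge\dfrac{1+\min\{r,q\}}{2(1-rq)}$. If $rq\ge1$, then $J_*=\infty$.*

*Proof.* Since $J_*$ is nondecreasing in $q$, the cases $q=r$ and $rq\ge1$ follow from the others by passing to the limit. So let $rq<1$.

*Case $q<r$.* Put $\delta=q/r$. Take consecutive intervals $\Delta_0,\dots,\Delta_N$ of lengths $\ell\delta^j$. Let $K=r/|\Delta_{j-1}|$ on $\Delta_j\times\Delta_{j-1}$ and $K=0$ elsewhere. Then (2.2) holds. As $\ell\to0$, we have $x=y_j+O(\ell)$ on $\Delta_j$, where $y_0=1$ and $y_j=1+ry_{j-1}$. So the multiplier $\mu$ and the energy $E$ satisfy

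$$\mu=1-\ell A_N+O(\ell^2),\quad E=\ell B_N+O(\ell^2),\qquad A_N=\sum_{j=0}^N\delta^jy_j,\quad B_N=\sum_{j=0}^N\delta^jy_j^2 .$$

Many consecutive copies of this model form a model with energy close to $E/(1-\mu^2)$. Letting $\ell\to0$, we get $J_*\ge B_N/(2A_N)$.

The numbers $\delta$, $\delta r$ and $\delta r^2$ are less than 1, so $A_N$ and $B_N$ have finite limits $A$ and $B$. The recursion for $y_j$ gives

$$A=\frac1{1-\delta}+qA,\qquad B=\frac1{1-\delta}+2qA+rqB .$$

Hence $B/A=(1+q)/(1-rq)$, as required.

*Case $r<q$.* We first describe a way to extend a model. Suppose that $\int|K(u,s)|\,du\le q-q'$ for all $s$ in an interval $I$. Split $I$ into short intervals $\Delta$. For each of them append an interval $\Delta'$ of length $q'|\Delta|/r$, and put

$$K(u,s)=\frac r{|\Delta|}\operatorname{sgn}\sin\omega u,\qquad u\in\Delta',\ s\in\Delta .$$

Then (2.2) is preserved. On $\Delta'$, the function $|v|$ equals $r$ times the modulus of the mean of $x$ over $\Delta$. So, for a fine partition, the integral of $v^2$ over $I'=\bigcup\Delta'$ is close to $rq'\int_Ix^2$. As $\omega\to\infty$, we have $v\to0$ weakly in $L^2(I')$, and the solution of $z'=-z-v$ converges uniformly. Thus $\int_{I'}zv\to0$, and we can achieve $\int_{I'}x^2\ge rq'\int_Ix^2-\varepsilon$ for any $\varepsilon>0$.

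Start with an $(r,r)$-model of energy close to $1/(2(1-r))$, which exists by the first case. Extend it with $I=[0,U]$ and $q'=q-r$. Then extend it repeatedly with $q'=q$, taking for $I$ the part appended last. This gives

$$J_*\ge\frac1{2(1-r)}\Big(1+\frac{r(q-r)}{1-rq}\Big)=\frac{1+r}{2(1-rq)}.\qquad∎$$

**Theorem 5.1.** *If $\kappa>0$ and $\kappa J_*>1$, then $\mathcal E(r,q,\kappa)$ is unstable.*

*Proof.* By Lemma 4.1, there is a block of length $T$ and energy $J$ with $\kappa J>1$. The noise will carry energy along $N$ interleaved chains of such blocks. Averaging over the chains turns growth of the second moment into almost sure growth.

Take integers $m,N\ge1$ and put $\tau=(2N-1)T$ and $P=2NT(m+2)$. Split $[0,P)$ into intervals of length $2T$, labelled in lexicographic order by $(j,i)$, where $0\le j\le m+1$ and $1\le i\le N$. Let $F_{ji}$ and $H_{ji}$ be the first and second halves of interval $(j,i)$. Then $H_{j-1,i}+\tau=F_{ji}$. Define the equation as follows:

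- on each $H_{ji}$ with $1\le j\le m$, place a copy of the block;
- elsewhere let $a_0=1/(NT)$, with no delayed drift;
- let $\sigma(t)=\sqrt{\kappa S(t-\tau)}$ on each $F_{ji}$ with $j\ge1$, and $\sigma=0$ elsewhere.

The $P$-periodic extension belongs to $\mathcal E(r,q,\kappa)$. No term of it uses values from a previous period. Hence $x((l+1)P)=M_l\,x(lP)$, where the $M_l$ are independent copies of $M$, the value of $x(P)$ when $x(0)=1$. Since $\mathbf EM^2<\infty$, by the strong law of large numbers it suffices to achieve $\mathbf E\ln M^2>0$.

Let $x(0)=1$, and let $\zeta_{ji}$ be the value of $x$ at the beginning of $H_{ji}$. Put $E_{ji}=\int_{H_{ji}}Sx^2$. On $[0,2NT]$ we have $x\ge e^{-2}$. Therefore

$$E_{0i}\ge e^{-4}/N,\qquad E_{ji}=J\zeta_{ji}^2,\quad1\le j\le m .$$

Outside the blocks, $dx=-(NT)^{-1}x\,dt-\sigma(t)x(t-\tau)\,dw$. So for $1\le j\le m$, given the past at the beginning of $F_{ji}$, the variable $\zeta_{ji}$ is Gaussian with variance at least $e^{-2/N}\kappa E_{j-1,i}$. Given the past at the beginning of $F_{m+1,1}$, the variable $M$ is Gaussian with variance at least $e^{-4}\kappa\sum_iE_{mi}$. By induction, all these variances are a.s. positive.

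Let $\Phi_{a,s}$ be the distribution function of the modulus of an $\mathcal N(a,s^2)$ variable. Then $\Phi_{a,s}(t)\le\Phi_{0,1}(t/s)$. If $\zeta$ is conditionally $\mathcal N(a,s^2)$, put $\chi=\Phi_{0,1}^{-1}(\Phi_{a,s}(|\zeta|))$. This variable has distribution function $\Phi_{0,1}$, is independent of the conditioning $\sigma$-algebra, and satisfies $|\zeta|\ge s\chi$. Applying this in chronological order, we obtain independent variables $\chi_{ji},\chi$ with distribution function $\Phi_{0,1}$ such that

$$M^2\ge\kappa e^{-8-2m/N}(\kappa J)^m\chi^2\,Y_N,\qquad Y_N=\frac1N\sum_{i=1}^N\prod_{j=1}^m\chi_{ji}^2 .$$

For fixed $m$, the variable $Y_N$ is an average of $N$ independent copies of a positive variable with mean 1 and integrable logarithm. Realize these averages on one sequence of copies, and let $Z_N$ be the average of their logarithms. Then $\ln Y_N-Z_N\ge0$, and this difference tends a.s. to $-\mathbf EZ_1$. Fatou's lemma gives $\liminf_N\mathbf E\ln Y_N\ge0$. Consequently,

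$$\liminf_{N\to\infty}\mathbf E\ln M^2\ge\ln\kappa-8+\mathbf E\ln\chi^2+m\ln(\kappa J).$$

Choose $m$ so that the right side is positive, and then take $N$ large. ∎

*Proof of Theorem 1.2.* Put $\kappa_*=1/J_*$. Statements (i)–(iii) follow from Lemmas 2.2 and 5.1. Instability for $\kappa>\kappa_*$ is Theorem 5.1. If $0\le\kappa<\kappa_*$, then $rq<1$ by (i). So $\rho(r,q)\le\sqrt{rq}<1$, and Theorem 3.1 applies. ∎

## 6. Particular cases of the stability conditions

Let first $\kappa=0$. The values $C_3^3=(17+7\sqrt7)/27$ and $C_4^4=1+2/\sqrt3$ are known [7, 14]. Taking $p=2,3,4$ and $p\to\infty$ in Theorem 1.1, we see that each of the conditions

$$rq<1,\qquad r^2q<\frac{7\sqrt7-17}2,\qquad r^3q<2\sqrt3-3,\qquad r<\frac12\tag{6.1}$$

implies stability. The conjugate exponents give the same conditions with $r$ and $q$ interchanged. The last condition in (6.1) is of the type produced by the fixed point method [4, 17].

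**Remark 6.1.** If only $R$ is restricted, the constant $1/2$ cannot be increased. Indeed, the formula for $C_p$ gives $C_p\ge(2-2t)^{1-1/p}t^{1/p}$ for $0<t\le1/2$. So $\rho(r,q)\ge\min\{2r(1-t),tq\}$, which for $r>1/2$ exceeds 1 if $t$ is small and $q$ is large. For constant coefficients without noise, by contrast, $Q=R$, and the conditions $S>0$, $R<1$ suffice.

**Example 6.1.** Consider $\dot x(t)+(1-c(t))x(t)+c(t-h)x(t-h)=0$. Suppose that $|c|\le A$ and that $c$ vanishes on at least three quarters of every interval of length $h$. Here $S=1$, and one can take $r=Ah/4$, $q=Ah$. The condition $r+q<2$ requires $Ah<1.6$. The first and the last conditions in (6.1) both require $Ah<2$. The third gives exponential stability for $Ah\le2.33$.

Let now $\kappa>0$. For $r=q<1$, Theorem 1.2 gives $\kappa_*=2-2r$. So on the diagonal the bound $r+q+\kappa<2$ of [12] is sharp, even for stability in probability. For $r\ne q$ and $r+q<2$ it is never sharp, because $\kappa_*\ge2-2\sqrt{rq}>2-r-q$.

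**Example 6.2.** Let $r=0.6$ and $q=2$. Then $r^3q=0.432<2\sqrt3-3$, while $rq>1$. So $\mathcal E(0.6,2,0)$ is stable, but $\mathcal E(0.6,2,\kappa)$ is unstable for every $\kappa>0$. The unstable equation depends on $\kappa$.

## 7. Conclusions

In terms of the bounds $r$ and $q$, the stability region of the class without noise has been found up to the curve $\rho=1$. It is described by a multi-condition indexed by the exponent $p$ of the Lyapunov functional. The quadratic functional and the fixed point method correspond to $p=2$ and $p\to\infty$. Arbitrarily weak delayed noise reduces this region to a subset of $\{rq<1\}$, and for the whole class the noise threshold for stability in probability equals that for mean square stability. The boundary cases, the exact threshold for $r<q$, and the same questions for a fixed number of delays remain open.
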